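# Global optimization by spike-timing dependent plasticity with shared synaptic fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plasticity rules for spiking networks are usually guaranteed to reach local optima at best. We show that, in a broad class of excitatory networks, the local optima disappear when all synapses fluctuate together. With a shared, mean-preserving fluctuation, (i) the selectron learning rule earns the globally optimal reward on any sample without punishments; (ii) any recurrent network of selectrons approaches a unique state, in which every neuron is near its own global optimum, in a number of trials logarithmic in the size of the network; and (iii) reward-modulated STDP globally maximizes a network-wide reward, under a cost or average budget on synaptic strength, in polynomially many trials. The last result holds in continuous time, with arbitrary hidden neurons, loops and delays, for convex rate functions and rewards under which spikes complement each other. Finally, we show that with independent fluctuations and the same budget, every learning algorithm can require exponentially many trials.

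## 1 Introduction

A synapse has access to the activity of two neurons and a few broadcast signals. It is natural to ask whether this is enough to optimize an entire network. Balduzzi and Besserve [1] introduced the selectron, a limit of neurons with spike-timing dependent plasticity (STDP), to study this question. They noted that its learning rule gets caught in local optima that depend on the initial weights. A sequel [2] characterizes these local optima and states that the global problem remains open.

The experiments in [1] contain a clue. Learning became more robust when synapses grew during an online phase and were scaled down together offline, as has been proposed for waking and sleep [23]. In this paper we isolate the collective rise and fall of synaptic strength and prove that it turns local plasticity into global optimization.

**Overview.** Section §2 introduces shared fluctuations. We show that they make the expected reward concave and apply this to the reward maximization problem of [1]. Section §3 treats networks of selectrons, where learning need not follow the gradient of any objective. Our main result, in §4, is that reward-modulated STDP reaches the global optimum in recurrent continuous-time networks. To our knowledge it is the first polynomial bound of this kind for a local rule in recurrent spiking networks with hidden neurons. Section §5 gives lower bounds and §6 discusses limitations. Proofs are in the appendices.

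**Related work.** Reward-modulated rules follow the gradient of expected reward [3, 4, 5, 6, 7], which gives only local guarantees. Synaptic sampling [8] adds noise to escape local optima, without a polynomial time bound. Rigorous convergence results cover a single neuron selecting its leading input [9], and feedforward Hawkes networks trained layer by layer [10]. Convex reformulations of spiking networks [11] are not plasticity rules.

Our tools come from three sources.

- *Submodular optimization.* Rounding with a shared threshold is Lovász's construction [12]; see [27] for continuous domains. It was combined with online gradient ascent [16] in [13]; see also [14]. The inequality in Lemma 8(ii) is a continuous form of Shapley's [15]. Given a supermodular reward, the algorithm of [13] could optimize it from outside the network by sorting the synapses and updating one per trial. We show that network rewards have this structure, and that spike-driven updates exploit it. Supermodularity in the weights of one neuron was used in [17].
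- *Stochastic orders.* The closure properties used in §A.4 belong to the theory of directional convexity [18, 19].
- *Global games.* Monotonicity and translation invariance yield unique equilibria in [20] and nonexpansive maps in [21]. Section §3 adapts this idea to Hebbian learning, using a smoothed norm as in [22].

## 2 Selectrons with fluctuating synapses

A selectron has weights $\mathbf w\in[0,1]^N$ and threshold $\vartheta\ge0$. On input $\mathbf x\in\{0,1\}^N$ it outputs $y=H(\mathbf w\cdot\mathbf x-\vartheta)$, where $H(z)=1$ if $z>0$ and $H(z)=0$ otherwise. Given a neuromodulatory signal $\nu\in[-1,1]$, its reward and the *plasticity signal* at synapse $e$ are

$$R(\mathbf w)=\nu\cdot(\mathbf w\cdot\mathbf x-\vartheta)_+,\qquad h_e=\nu\cdot x_e\cdot y. \tag{1}$$

The problem posed in [1] is to maximize the empirical reward subject to $\|\mathbf w\|_1\le\omega$.

More generally, consider a network with $M$ synapses, $N$ on each neuron, and write $\mathbf w^k$ for the weights of neuron $k$. For a budget $0<\omega\le N$, let

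$$\mathcal C=\{\mathbf w\in[0,1]^M:\|\mathbf w^k\|_1\le\omega\text{ for all }k\},\qquad \rho=\min(\omega/N,\,1/2).$$

Setting $\omega=N$ removes the constraint.

**Definition 1.** Fix a width $\delta\in(0,1)$. The synapses store **mean weights** $\mathbf m\in\mathcal Q=[\delta/2,1-\delta/2]^M$. On each trial a single **level** $u$ is drawn uniformly from $[0,1]$, independently of everything else. The network then runs with weights

$$w_e(\mathbf m,u)=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{m_e-u}{\delta}\Big).$$

Synapse $e$ is **labile** if $0<w_e<1$. Put $\chi_e=1/\delta$ if it is labile and $\chi_e=0$ otherwise.

The fluctuation preserves means: $\mathbb E_u\mathbf w(\mathbf m,u)=\mathbf m$. After each trial we apply the learning rule

$$\Delta m_e=\alpha\cdot\Big(\underbrace{\chi_e\cdot h_e}_{\text{plasticity at labile synapses}}-\underbrace{(\lambda+\gamma m_e)}_{\text{decay}}\Big), \tag{2}$$

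where $\alpha>0$ and $\lambda,\gamma\ge0$. We then take the Euclidean projection onto $\mathcal C\cap\mathcal Q$. This is subtractive renormalization: each neuron lowers its mean weights by a common amount, with clipping, until it meets its budget. The initial point of $\mathcal C\cap\mathcal Q$ is arbitrary throughout.

**Definition 2.** A bounded measurable field $F:[0,1]^M\to[0,\infty)^M$ is **cooperative** if each $F_e$ is nondecreasing in every weight. A reward $R$ is cooperative if it has a cooperative gradient $F$, meaning that the change in $R$ along any piecewise linear path is the line integral of $F$. Define

$$\bar R(\mathbf m)=\mathbb E_u\big[R(\mathbf w(\mathbf m,u))\big],\qquad \bar F_e(\mathbf m)=\mathbb E_u\big[\chi_e\,F_e(\mathbf w(\mathbf m,u))\big].$$

For $\nu\ge0$, the reward (1) is cooperative with gradient $h$.

**Theorem 1** (shared fluctuations remove local optima). *If $R$ is cooperative with gradient $F$, then $\bar R$ is concave on $\mathcal Q$ and $\nabla\bar R=\bar F$.*

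**The global optimum.** Let $R_i(\mathbf w)$ be the expected reward of weights $\mathbf w$ on trial $i$, and let $J_i(\mathbf w)=R_i(\mathbf w)-\lambda\|\mathbf w\|_1$. We compare the weights $\mathbf w^{(i)}$ actually used during learning with

$$\mathrm{OPT}=\sup\Big\{\mathbb E\,\frac1n\sum_{i=1}^nJ_i(\mathbf v)\ :\ \mathbf v\text{ is a random vector in }[0,1]^M\text{ with }\mathbb E\mathbf v\in\mathcal C\Big\}.$$

This is at least the global maximum over fixed weights in $\mathcal C$. It equals that maximum when $\omega=N$.

**Theorem 2** (global reward maximization). *Consider one selectron and any sample of $n$ inputs, each with at most $s$ spikes. Suppose $n_-$ of them have $\nu<0$. For $0<\epsilon\le s$, set $\lambda=\gamma=0$, $\delta=\epsilon\rho/(2s)$ and $\alpha=\epsilon\delta/(2s)$. If $n\ge16Ns^2/\epsilon^3$, then one pass of rule (2) satisfies $\mathbb E\|\mathbf w^{(i)}\|_1\le\omega$ on every trial, and*

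$$\mathbb E\,\frac1n\sum_{i=1}^nR_i(\mathbf w^{(i)})\ \ge\ \mathrm{OPT}-\underbrace{\vartheta\cdot\frac{n_-}{n}}_{\text{punishment term}}-\ \epsilon .$$

The punishment term vanishes in the unsupervised setting $\nu=1$, which is the setting derived from STDP in [1]. We show in §5 that a loss of this order is NP-hard to avoid in general.

## 3 Networks of selectrons

Connect selectrons along any directed graph, with cycles allowed. Each trial lasts $T$ steps and starts from silence. The input $\mathbf x^k(t)$ to neuron $k$ consists of afferent spikes at step $t$ and network spikes at step $t-1$. The afferent spikes and the signals $\nu(t)\in[0,1]$ have any fixed joint law, and are drawn independently on each trial. A synapse $e$ onto neuron $k$ uses the selectron signal

$$h_e=\frac1T\sum_{t=1}^T\nu(t)\,x_e^k(t)\,y_k(t). \tag{3}$$

Each neuron now changes the inputs of others as it learns. We measure its performance on the inputs it receives.

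**Definition 3.** Let $\mathbf x^k(t;\mathbf w)$ be the input to neuron $k$ when the network has weights $\mathbf w$. For $\mathbf v\in[0,1]^N$, put

$$J_k(\mathbf v\mid\mathbf w)=\mathbb E\,\frac1T\sum_t\nu(t)\big(\mathbf v\cdot\mathbf x^k(t;\mathbf w)-\vartheta\big)_+-\lambda\|\mathbf v\|_1 .$$

With $\mathbf w=\mathbf w(\mathbf m,u)$, the **optimality gap** of neuron $k$ is

$$\operatorname{gap}_k(\mathbf m)=\mathbb E_u\Big[\max_{\mathbf v}J_k(\mathbf v\mid\mathbf w)-J_k(\mathbf w^k\mid\mathbf w)\Big].$$

**Theorem 3** (a unique state, near optimal for every neuron). *Let $\omega=N$, $\lambda\in[0,1]$ and $\alpha,\gamma\in(0,1]$. There is a point $\mathbf m^*\in\mathcal Q$, independent of $\alpha$ and of the initial weights, with the following properties.*

*(i) After $n$ trials of rule (2) with signal (3),*

$$\mathbb E\|\mathbf m-\mathbf m^*\|_\infty\le\underbrace{e^{-\alpha\gamma n}}_{\text{initial condition}}+\underbrace{\frac4\gamma\sqrt{\frac{\alpha\log 2M}{\delta^3}}}_{\text{sampling noise}} .$$

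*(ii) For every $\mathbf m\in\mathcal Q$ and every neuron $k$,*

$$\operatorname{gap}_k(\mathbf m)\le N\Big(\gamma+\delta+\frac4\delta\|\mathbf m-\mathbf m^*\|_\infty\Big).$$

*In particular, for $\epsilon\in(0,1]$ and suitable $\alpha,\gamma,\delta$, we have $\mathbb E\max_k\operatorname{gap}_k\le\epsilon N$ after $O\big(\epsilon^{-10}\log(2/\epsilon)\log 2M\big)$ trials.*

The bounds do not depend on the depth, the cycles or the input distribution.

**Remark 1** (decay alone is not enough). Take one selectron with $\vartheta=\nu=1$, whose input is a uniformly chosen one of $N/2$ disjoint pairs. Without fluctuations, and for small $\lambda,\gamma>0$, each pair is stable under the mean update at both $(0,0)$ and $(1,1)$. There are then $2^{N/2}$ such stable states, of which only one is optimal.

## 4 Global optimization in continuous time

Theorem 3 concerns each neuron's own reward. We now turn to a single reward for the whole network, which a hidden synapse may affect only through long chains of neurons. We also dispense with the fast time constant limit.

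**The network.** We use the Spike Response Model with escape noise. As in the limit taken in [1], there is no after-potential. A trial occupies the time interval $[0,T]$. Let $Y_j$ be the spike train of neuron or afferent $j$, and let $Y$ be the collection of all network spikes. Neuron $k$ fires at rate $\phi(V_k(t))$, where

$$V_k(t)=b_k(t)+\sum_{e:\,j\to k}w_e\,\xi_e(t),\qquad \xi_e(t)=\sum_{t'\in Y_j,\ t'<t}\kappa_e(t-t').$$

The graph is arbitrary. The postsynaptic potentials $\kappa_e\ge0$ are bounded and measurable, and may include delays. The external drives $b_k$ are bounded and measurable, and may have either sign. The number of afferent spikes is bounded.

The rate function $\phi$ is positive, nondecreasing, convex and $C^1$, with $\phi'$ and $\phi'/\phi$ bounded. An example is $\phi(V)=\log(1+e^V)$.

**Definition 4.** A measurable reward $r(Y)\ge0$ is **synergistic** if, for all finite multisets of spikes $Y,A,A'$,

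$$r(Y+A)\ge r(Y)\quad\text{and}\quad r(Y+A+A')+r(Y)\ge r(Y+A)+r(Y+A').$$

We also assume $r$ grows at most polynomially in the number of spikes.

The number of spikes in any set of neurons and time windows is synergistic. The class is closed under sums, products and nonnegative convex nondecreasing transformations. It therefore contains selectron margins, and rewards for synchrony or for prescribed spike sequences.

The afferent spikes, drives and reward function may be random, with uniform bounds. Their law may change from trial to trial, provided they are independent of the levels and of earlier trials.

**Reward-modulated STDP.** At the end of a trial the number $r(Y)$ is broadcast. Synapse $e:j\to k$ uses the standard signal [6, 7]

$$h_e=r(Y)\cdot\Bigg[\underbrace{\sum_{t\in Y_k}\frac{\phi'}{\phi}\big(V_k(t)\big)\,\xi_e(t)}_{\text{pre-before-post potentiation}}-\underbrace{\int_0^T\phi'\big(V_k(t)\big)\,\xi_e(t)\,dt}_{\text{depression}}\Bigg]. \tag{4}$$

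Let $B$ bound the expected reward $R_i(\mathbf 1)$ of the fully potentiated network on every trial. Let $\sigma^2>0$ bound $\mathbb E_{\mathbf w}h_e^2$ over all weights, synapses and trials.

**Theorem 4** (STDP reaches the global optimum). *For every such network and synergistic reward, the expected reward is cooperative, with gradient $\mathbb E_{\mathbf w}h$. Moreover, let $0<\epsilon\le B+\lambda M$ and set*

$$\gamma=0,\qquad\delta=\frac{\epsilon\rho}{2(B+\lambda M)},\qquad\alpha=\frac{\epsilon\delta}{2M(\sigma^2+\lambda^2)}.$$

*Then rule (2) with signal (4) satisfies*

$$\mathbb E\,\frac1n\sum_{i=1}^nJ_i(\mathbf w^{(i)})\ge\mathrm{OPT}-\epsilon\qquad\text{for all}\quad n\ge\frac{16\,M^2(\sigma^2+\lambda^2)(B+\lambda M)}{\epsilon^3}.$$

*Suppose in addition that $\omega=N$, that $J_i=J$ for all $i$, and that some $\mathbf v^*\in\{0,1\}^M$ beats every other binary vector by at least $\Delta>0$. Then $\mathbf v^*$ is the global maximizer of $J$ on $[0,1]^M$, and*

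$$\frac1n\sum_{i=1}^n\mathbb E\|\mathbf m^{(i)}-\mathbf v^*\|_\infty\le\epsilon/\Delta .$$

The first guarantee concerns the reward actually earned, so it includes the cost of exploration. The second says that every synapse, hidden or not, approaches its globally optimal value.

**Remark 2** (dependence on the network). Apart from the number of synapses, the architecture enters only through $B$ and $\sigma$. We have

$$|h_e|\le c\cdot r(Y)\,|Y_j|\,(|Y_k|+T), \tag{5}$$

where $c$ depends only on $\phi$ and $\sup\kappa_e$. Both constants are therefore controlled by moments of the reward and of single-neuron spike counts in the fully potentiated network. They can be large if that network amplifies its input strongly.

**Remark 3** (changing tasks). The rates are constant and the initial weights are arbitrary. Theorems 2–4 therefore apply afresh after a change of task, without a reset.

**Remark 4** (slow cycles). For i.i.d. stimuli, the random level can be replaced by a sweep. Use the levels $(j+u)/p$ for $j=0,\dots,p-1$, hold $\mathbf m$ fixed, and apply the average update offline. This update has the same mean as (2) and obeys the same bounds. The theorems then hold with cycles in place of trials.

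## 5 Lower bounds

Models such as [5, 8] explore using noise that is independent across synapses. We show that, under a budget, this can be exponentially slower whatever the learning rule.

Take $L$ neurons with two synapses each, so $M=2L$, and let $T=2$. Afferent $j\in\{1,2\}$ spikes once, at time $j-1$, and projects to every neuron. Use $\phi(V)=\log(1+e^V)$, a constant drive $b$, and $\kappa_e=\beta\cdot\mathbb 1_{(0,1]}$, where $\phi(b)=1$ and $\phi(b+\beta)=3$.

A hidden target $a\in\{1,2\}^L$ asks neuron $k$ to fire in the window $(a_k-1,a_k]$. Let $Z_a$ count the spikes that fall in their target windows. For $\eta\in(0,1/2]$, define the synergistic reward

$$r_a=(Z_a/L-3+\eta)_+ .$$

Connecting each neuron only to its target afferent meets the budget $\omega=1$ and gives $\mathbb EZ_a=3L$. This wiring earns expected reward at least $\eta$.

**Theorem 5** (shared versus independent fluctuations).

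*(i) For every target, rule (2) with signal (4), $\omega=1$ and $\lambda=0$ earns expected average reward at least $\eta/2$ within $O(M^2/\eta^3)$ trials.*

*(ii) Consider any randomized algorithm that observes all spikes and rewards. Suppose that on each trial it chooses a law for $\mathbf w$ under which distinct neurons have independent weights and $\mathbb E\|\mathbf w\|_1\le(1-\eta)M$. Then, for some target, the probability that it receives any reward in $n$ trials is at most $ne^{-cM}$, where $c=c(\eta)>0$.*

Part (ii) includes deterministic weights. Thus an efficient learner must sometimes raise its total synaptic strength close to the maximum. This supports the recommendation in [1] to impose the constraint offline.

The two concessions in Theorem 2, the average budget and the punishment term, also have computational reasons.

**Theorem 6** (limits for one selectron). *Let $\vartheta=1$ and let every input contain two spikes.*

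*(i) With $\nu=1$, maximizing the empirical reward over fixed weights with $\|\mathbf w\|_1\le\omega$ is NP-hard.*

*(ii) With $\nu=\pm1$ and $\omega=N$, there is a constant $c_0>0$ such that it is NP-hard to find weights whose average reward is within $c_0\vartheta n_-/n$ of the optimum.*

## 6 Discussion

In the networks studied here, strengthening one synapse makes the others more useful. This positive feedback creates local optima, because a group of synapses can be valuable even though none of its members is valuable alone. A shared fluctuation tests each synapse while all appreciably stronger ones are switched on. Its mean plasticity then depends only on differences between weights, and the same feedback makes the expected reward concave.

The results have clear limits. The network theorems do not cover punishments, recurrent inhibition, reset, or the post-before-pre lobe of classical STDP. Selectivity comes from the cost or budget on synapses. The budget holds only on average, and the best policy under it may alternate between sparse and dense wirings. Finally, the fluctuations are much larger than the changes observed across sleep and waking. Theorem 5 shows that large swings are needed in the worst case. It remains open which natural tasks can be learned with small ones.

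# Appendices

## A.1 Proof of Theorem 1

The formula for $\mathbf w(\mathbf m,u)$ makes sense for all real $u$. Synapse $e$ is labile exactly when $|m_e-u|<\delta/2$, and this interval of levels lies in $[0,1]$. Substituting $u=m_e-\delta t$ gives

$$\bar F_e(\mathbf m)=\int_{-1/2}^{1/2}F_e\Big(\Big[\operatorname{clip}_{[0,1]}\Big(\frac12+t+\frac{m_{e'}-m_e}{\delta}\Big)\Big]_{e'}\Big)\,dt. \tag{A.1}$$

**Lemma 7** (comparison). *Let $F$ be a cooperative field with $F_e\le1$ for all $e$. Let $\mathbf m,\mathbf m'\in\mathcal Q$, $\mathbf d=\mathbf m-\mathbf m'$ and $D\ge\max_ed_e$. Then*

$$\bar F_e(\mathbf m)-\bar F_e(\mathbf m')\le(D-d_e)/\delta .$$

*In particular, $\|\bar F(\mathbf m)-\bar F(\mathbf m')\|_\infty\le2\|\mathbf d\|_\infty/\delta$.*

*Proof.* Let $\psi(t)\in[0,1]$ be the integrand of (A.1) at $\mathbf m'$, and put $\tau=(D-d_e)/\delta\ge0$. For every $e'$ we have $m_{e'}-m_e\le m'_{e'}-m'_e+\delta\tau$. So the integrand at $\mathbf m$ is at most $\psi(t+\tau)$. Shifting the interval of integration by $\tau$ changes the integral of $\psi$ by at most $\tau$. For the last claim, take $D=\|\mathbf d\|_\infty$ and use symmetry in $\mathbf m,\mathbf m'$. ∎

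*Proof of Theorem 1.* Fix $\mathbf m,\mathbf m+\mathbf d\in\mathcal Q$. For each $u$, the path $t\mapsto\mathbf w(\mathbf m+t\mathbf d,u)$ is piecewise linear, with velocity $(\chi_ed_e)_e$ almost everywhere. Integrating $F$ along it and averaging over $u$ gives

$$\bar R(\mathbf m+\mathbf d)-\bar R(\mathbf m)=\int_0^1\bar F(\mathbf m+t\mathbf d)\cdot\mathbf d\,dt.$$

By Lemma 7, applied after rescaling $F$, the field $\bar F$ is Lipschitz. Hence $\nabla\bar R=\bar F$, and the Hessian $S$ of $\bar R$ exists and is symmetric almost everywhere.

By (A.1), $\bar F_e$ is nondecreasing in $m_{e'}$ for $e'\ne e$, and is unchanged when all mean weights are shifted equally. So $S$ has nonnegative off-diagonal entries and zero row sums. Therefore

$$\mathbf z^\intercal S\mathbf z=-\sum_{e<e'}S_{ee'}(z_e-z_{e'})^2\le0\quad\text{for all }\mathbf z.$$

A function with Lipschitz gradient and almost everywhere negative semidefinite Hessian is concave. ∎

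## A.2 Proof of Theorem 2

We first show that the averaged gradient at any one point bounds the reward everywhere.

**Lemma 8** (a global bound from a local gradient). *Let $R$ be cooperative with gradient $F$ and $R(\mathbf 0)=0$. For all $\mathbf m\in\mathcal Q$ and $\mathbf v\in[0,1]^M$:*

*(i) $\|\bar F(\mathbf m)\|_1=R(\mathbf 1)$;*

*(ii) $R(\mathbf v)\le\bar F(\mathbf m)\cdot\mathbf v$;*

*(iii) $|\bar R(\mathbf m)-\bar F(\mathbf m)\cdot\mathbf m|\le\delta R(\mathbf 1)/2$.*

*Proof.* As $u$ runs from $0$ to $1$, the path $\mathbf w(u)=\mathbf w(\mathbf m,u)$ runs from $\mathbf 1$ to $\mathbf 0$, with velocity $-\chi$ almost everywhere. Thus $q(u)=R(\mathbf w(u))$ satisfies

$$-q'(u)=\sum_e\chi_eF_e(\mathbf w(u)).$$

Integrating gives (i).

For (ii), use the path $\mathbf v\odot\mathbf w(u)$, where $\odot$ is the coordinatewise product. It runs from $\mathbf v$ to $\mathbf 0$ and lies below $\mathbf w(u)$, so

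$$R(\mathbf v)=\int_0^1\sum_ev_e\chi_eF_e(\mathbf v\odot\mathbf w(u))\,du\le\sum_ev_e\bar F_e(\mathbf m).$$

For (iii), integration by parts and $q(1)=0$ give

$$\bar R(\mathbf m)=\int_0^1\sum_eu\,\chi_eF_e(\mathbf w(u))\,du.$$

Replacing the factor $u$ by $m_e$ turns the right side into $\bar F(\mathbf m)\cdot\mathbf m$. Since $|u-m_e|<\delta/2$ wherever $\chi_e\ne0$, the claim follows from (i). ∎

The next lemma uses the argument of [16].

**Lemma 9** (regret). *Let $\gamma=0$. Let $F_i(\mathbf w)$ be the mean plasticity signal on trial $i$, and let $g=\chi\odot h-\lambda\mathbf 1$. Suppose that for all $i$, $\mathbf m$, $\mathbf v$ and $\delta$,*

$$\|\bar F_i(\mathbf m)\|_1\le B,\qquad R_i(\mathbf v)\le\bar F_i(\mathbf m)\cdot\mathbf v+a_i,\qquad\bar R_i(\mathbf m)\ge\bar F_i(\mathbf m)\cdot\mathbf m-\frac{\delta B}2,$$

*and $\mathbb E\|g\|_2^2\le G/\delta$. Put $A=B+\lambda M$. For $0<\epsilon\le A$, take $\delta=\epsilon\rho/(2A)$ and $\alpha=\epsilon\delta/(2G)$. If $n\ge16MGA/\epsilon^3$, then*

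$$\mathbb E\,\frac1n\sum_iJ_i(\mathbf w^{(i)})\ge\mathrm{OPT}-\frac1n\sum_ia_i-\epsilon .$$

*Proof.* Given the past, the update $g_i$ has mean $\bar g_i=\bar F_i(\mathbf m^{(i)})-\lambda\mathbf 1$, and $\|\bar g_i\|_1\le A$. Projection does not increase distances, so for any $\mathbf z\in\mathcal C\cap\mathcal Q$,

$$\|\mathbf m^{(i+1)}-\mathbf z\|_2^2\le\|\mathbf m^{(i)}-\mathbf z\|_2^2-2\alpha\,g_i\cdot(\mathbf z-\mathbf m^{(i)})+\alpha^2\|g_i\|_2^2 .$$

The squared diameter of $\mathcal C$ is at most $\min(M,2M\omega/N)=2\rho M$. Summing and taking expectations gives

$$\frac1n\sum_i\mathbb E\,\bar g_i\cdot(\mathbf z-\mathbf m^{(i)})\le\frac{\rho M}{\alpha n}+\frac{\alpha G}{2\delta}\le\frac\epsilon2. \tag{A.2}$$

Let $\mathbf v$ be a random comparator with mean $\bar{\mathbf v}\in\mathcal C$. Choose

$$\mathbf z=(1-\tau)\bar{\mathbf v}+\tau\rho\mathbf 1,\qquad\text{where }\tau=\frac{\delta}{2\rho}=\frac{\epsilon}{4A}.$$

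Then $\mathbf z\in\mathcal C$ by convexity, and $\mathbf z\in\mathcal Q$ because $\rho\le1/2$. Also $\|\mathbf z-\bar{\mathbf v}\|_\infty\le\tau$. The hypotheses and $\mathbb E_u\mathbf w^{(i)}=\mathbf m^{(i)}$ give

$$\begin{aligned}\mathbb E_{\mathbf v}J_i(\mathbf v)-\mathbb E_uJ_i(\mathbf w^{(i)})&\le\bar g_i\cdot(\bar{\mathbf v}-\mathbf m^{(i)})+a_i+\delta B/2\\&\le\bar g_i\cdot(\mathbf z-\mathbf m^{(i)})+a_i+\tau A+\delta B/2 .\end{aligned}$$

The last two terms are each at most $\epsilon/4$. Average over $i$ and apply (A.2). ∎

*Proof of Theorem 2.* We apply Lemma 9 with $M=N$ and $B=G=s$. Since $h_e^2\le x_e$ and $\mathbb E\chi_e^2=1/\delta$, we have $\mathbb E\|g\|_2^2\le s/\delta$. Also $R_i(\mathbf 0)=0$ and $|R_i(\mathbf 1)|\le s$.

If $\nu\ge0$, Lemma 8 gives the three remaining hypotheses with $a_i=0$.

If $\nu<0$, then $-R_i$ is cooperative, so parts (i) and (iii) of Lemma 8 give the first and third hypotheses. Furthermore $\bar F_i(\mathbf m)\ge-|\nu|\mathbf x$ coordinatewise, so

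$$R_i(\mathbf v)\le-|\nu|(\mathbf v\cdot\mathbf x-\vartheta)\le\bar F_i(\mathbf m)\cdot\mathbf v+\vartheta .$$

We may therefore take $a_i=\vartheta$. The budget holds in expectation because $\mathbf m^{(i)}\in\mathcal C$. ∎

## A.3 Proof of Theorem 3

Fix the afferent spikes. By induction on $t$, every output $y_k(t)$ is nondecreasing in every weight. Hence $F(\mathbf w)=\mathbb E_{\mathbf w}h$ is a cooperative field with entries in $[0,1]$.

The drift $f(\mathbf m)=\bar F(\mathbf m)-\lambda\mathbf 1-\gamma\mathbf m$ is continuous by Lemma 7. Let $\Pi$ denote clipping to $\mathcal Q$. Brouwer's theorem gives a point with $\mathbf m^*=\Pi(\mathbf m^*+f(\mathbf m^*))$. Equivalently,

$$m_e^*>\tfrac\delta2\ \Rightarrow\ f_e(\mathbf m^*)\ge0,\qquad m_e^*<1-\tfrac\delta2\ \Rightarrow\ f_e(\mathbf m^*)\le0. \tag{A.3}$$

It follows that $\mathbf m^*=\Pi(\mathbf m^*+\alpha f(\mathbf m^*))$ for every $\alpha>0$.

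*Proof of (i).* Let $\mathbf d=\mathbf m-\mathbf m^*$, and let $\mathbf d'$ be its value after one trial. Clipping is nonexpansive in each coordinate, so

$$|d'_e|\le|d_e+\alpha z_e|,\qquad\text{where }z_e=\chi_eh_e-\bar F_e(\mathbf m^*)-\gamma d_e .$$

Both $\chi_eh_e$ and $\bar F_e(\mathbf m^*)$ lie in $[0,1/\delta]$. Hence $\|\mathbf z\|_\infty\le c$, where $c=1/\delta+\gamma$.

Put $\ell=\log2M$ and $\beta=\sqrt{2\ell/(\alpha c)}$, and define

$$\Psi(\mathbf d)=\frac1\beta\log\sum_e\sum_{s=\pm1}\exp(\beta sd_e),\qquad p_{e,s}=\exp\big(\beta(sd_e-\Psi(\mathbf d))\big).$$

The function $\Psi$ is nondecreasing in each $|d_e|$ and satisfies $\|\mathbf d\|_\infty\le\Psi\le\|\mathbf d\|_\infty+\ell/\beta$. The numbers $p_{e,s}$ form a probability vector. Its entropy is at most $\ell$, which says that

$$\sum_{e,s}p_{e,s}(\Psi-sd_e)\le\ell/\beta .$$

Apply Lemma 7 in both directions with $D=\Psi$. For each $e$ and $s$ this gives

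$$s\,\mathbb Ez_e\le\frac{\Psi-sd_e}{\delta}-\gamma sd_e=c\,(\Psi-sd_e)-\gamma\Psi ,$$

where expectations are conditional on the past. Averaging against $p$ yields $\nabla\Psi\cdot\mathbb E\mathbf z\le c\ell/\beta-\gamma\Psi$.

At any point, the second derivative of $\Psi$ in direction $\mathbf z$ is $\beta$ times the variance of $sz_e$ under the corresponding $p$. It is thus at most $\beta c^2$. By Taylor's theorem,

$$\mathbb E\Psi(\mathbf d')\le(1-\alpha\gamma)\Psi(\mathbf d)+\frac{\alpha c\ell}\beta+\frac{\beta\alpha^2c^2}2=(1-\alpha\gamma)\Psi(\mathbf d)+\alpha\gamma E,$$

where $E=\sqrt{2\alpha c^3\ell}/\gamma$. Initially $\Psi\le1+\ell/\beta\le1+E$. Iterating gives $\mathbb E\Psi\le e^{-\alpha\gamma n}+E$ after $n$ trials. Since $c\le2/\delta$, this proves (i).

*Proof of (ii).* Put $\eta=\|\mathbf m-\mathbf m^*\|_\infty$. Fix a neuron $k$ and a level $u$, and let $\mathbf w=\mathbf w(\mathbf m,u)$. Freeze the inputs to $k$ at this level. The function

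$$R^u(\mathbf v)=J_k(\mathbf v\mid\mathbf w)+\lambda\|\mathbf v\|_1$$

is a cooperative reward on $[0,1]^N$. It vanishes at $\mathbf 0$ and has gradient

$$F^u_e(\mathbf v)=\mathbb E\,\frac1T\sum_t\nu(t)\,x^k_e(t;\mathbf w)\,H\big(\mathbf v\cdot\mathbf x^k(t;\mathbf w)-\vartheta\big).$$

Let $g=\overline{F^u}(\mathbf m^k)\in[0,1]^N$. At a level $u'\ge u$ the network has smaller weights, so neuron $k$ has smaller inputs. Therefore

$$F_e(\mathbf w(\mathbf m,u'))\le F_e^u(\mathbf w^k(\mathbf m,u'))\quad\text{for }u'\ge u, \tag{A.4}$$

and the reverse inequality holds for $u'\le u$.

Divide the synapses of $k$ into three groups.

- *Strong synapses* have $m_e>u+\delta/2+\eta$. They are labile only at levels above $u$, and $m_e^*>\delta/2$. By (A.4), Lemma 7 and (A.3), we have $g_e\ge\bar F_e(\mathbf m)\ge\lambda-2\eta/\delta$.
- *Weak synapses* have $m_e<u-\delta/2-\eta$. They are labile only at levels below $u$, and $m_e^*<1-\delta/2$. In the same way, $g_e\le\bar F_e(\mathbf m)\le\lambda+\gamma+2\eta/\delta$.
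- The remaining synapses form a set $I$.

By Lemma 8(ii),

$$\max_{\mathbf v}J_k(\mathbf v\mid\mathbf w)\le\sum_e(g_e-\lambda)_+ .$$

On the other hand, $R^u(\mathbf w^k)$ is the integral of $\sum_e\chi_eF^u_e$ over levels $u'\in[u,1]$. This range contains the whole labile interval of every strong synapse. Weak synapses have weight zero at level $u$. Hence

$$J_k(\mathbf w^k\mid\mathbf w)\ge\sum_{e\text{ strong}}(g_e-\lambda)-\lambda|I| .$$

Subtract the two bounds. A strong synapse contributes $(\lambda-g_e)_+$ and a weak one contributes $(g_e-\lambda)_+$. Each of these is at most $\gamma+2\eta/\delta$. A synapse in $I$ contributes $\max(g_e,\lambda)\le1$. Since $\mathbb E_u|I|\le N(\delta+2\eta)$, we obtain

$$\operatorname{gap}_k(\mathbf m)\le N(\gamma+2\eta/\delta+\delta+2\eta)\le N(\gamma+\delta+4\eta/\delta).$$

Finally, take $\gamma=\delta=\epsilon/4$, $\alpha=\delta^9/(256\ell)$ and $n\ge\log(4/\delta^2)/(\alpha\delta)$. Part (i) gives $\mathbb E\eta\le\delta^2/2$. Part (ii) then gives $\mathbb E\max_k\operatorname{gap}_k\le\epsilon N$. ∎

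## A.4 Proof of Theorem 4

Cooperativity is preserved by averaging, so we may fix the afferent spikes, the drives and the reward function. Write $R(\mathbf w)=\mathbb E_{\mathbf w}r(Y)$ for $\mathbf w\in[0,\infty)^M$.

We use the standard thinning construction [24]. Each neuron has an independent unit-rate Poisson process on $[0,T]\times[0,\infty)$, and spikes at time $t$ if that process has a point $(t,z)$ with $z$ at most its current rate.

Since $\phi$ is Lipschitz, the total rate is at most a constant times one plus the number of earlier spikes. So $1+|Y|$ is dominated by a linear birth process at time $T$, which has a geometric distribution. All moments of $|Y|$ are therefore finite, uniformly over bounded sets of weights.

Call a function $f$ of the state $z=(\mathbf w,Y)$ *synergistic* if

$$f(z+a)\ge f(z)\quad\text{and}\quad f(z+a+a')+f(z)\ge f(z+a)+f(z+a')$$

for all increments $a,a'$. An increment consists of nonnegative weights and a finite multiset of spikes.

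**Lemma 10** (synergy passes from spikes to weights). *The function $R$ is synergistic.*

*Proof.* **Rates.** Fix $t$. The trace $\xi_e(t)$ is nonnegative, and is either additive in $Y$ or constant. Hence $w_e\xi_e(t)$ is synergistic, and so is $V_k(t)$. At the four states $z$, $z+a$, $z+a'$ and $z+a+a'$, the potential therefore takes values $V$, $V+p$, $V+p'$ and at least $V+p+p'$, with $p,p'\ge0$. Since $\phi$ is convex and nondecreasing, the four rates have the form

$$\mu_0,\qquad\mu_0+\mu_1,\qquad\mu_0+\mu_2,\qquad\mu_0+\mu_1+\mu_2+\mu_3,$$

where each $\mu_j$ is a bounded nonnegative function of $(k,t)$.

**One time interval.** For an interval $I$ and a measurable $f$ with values in $[0,\infty]$, define $(P_If)(z)=\mathbb Ef(z+\Pi)$. Here $\Pi$ is a Poisson process of spikes in $I$, with the rates determined by $z$.

Suppose $f$ is synergistic. Take independent Poisson processes $\Pi_0,\dots,\Pi_3$ on $I$ with intensities $\mu_0,\dots,\mu_3$. Pointwise,

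$$\begin{aligned}&f(z+a+a'+\Pi_0+\Pi_1+\Pi_2+\Pi_3)+f(z+\Pi_0)\\&\qquad\ge f(z+a+\Pi_0+\Pi_1)+f(z+a'+\Pi_0+\Pi_2),\end{aligned}$$

and $f(z+a+\Pi_0+\Pi_1)\ge f(z+\Pi_0)$. Taking expectations shows that $P_If$ is synergistic.

**Continuous time.** Split $[0,T]$ into $q$ equal intervals $I_1,\dots,I_q$. Let $Y^q$ be the spikes of the modified network in which a network spike has no effect within its own interval. Then

$$\mathbb E_{\mathbf w}r(Y^q)=(P_{I_1}\cdots P_{I_q}r)(\mathbf w,\emptyset),$$

which is synergistic in $\mathbf w$.

Build $Y^q$ and $Y$ by thinning the same Poisson processes. Rates are nondecreasing in past spikes, so $Y^q\subseteq Y$ by induction over the intervals.

Suppose no interval contains two spikes of $Y$. At the first spike of $Y$ the two networks have the same rates, so that spike belongs to $Y^q$. The same argument then applies to each later spike in turn, so $Y^q=Y$. Almost surely this condition holds for all large $q$.

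Since $0\le r(Y^q)\le r(Y)$, dominated convergence gives $\mathbb E_{\mathbf w}r(Y^q)\to R(\mathbf w)$. The defining inequalities pass to the limit. ∎

**Lemma 11** (gradient formula, as in [6, 7]). *The function $R$ is $C^1$, and $\nabla R(\mathbf w)=\mathbb E_{\mathbf w}h$.*

*Proof.* Relative to independent unit-rate Poisson spike trains, $Y$ has density [25]

$$p_{\mathbf w}(Y)=\prod_k\Big[\exp\Big(\int_0^T\big(1-\phi(V_k(t))\big)\,dt\Big)\prod_{t\in Y_k}\phi(V_k(t))\Big].$$

This is $C^1$ in $\mathbf w$, and differentiation gives $r\,\partial_ep_{\mathbf w}=p_{\mathbf w}h_e$. By (5) and the moment bounds, $\mathbb E_{\mathbf w}|h_e|$ is locally bounded. Fubini's theorem then shows that the change in $R$ along a segment is the line integral of $\mathbb E_{\mathbf w}h$.

It remains to check continuity. For each $q$, the function $\mathbf w\mapsto\mathbb E_{\mathbf w}[h_e\mathbb 1_{|Y|\le q}]$ is continuous by bounded convergence. By the moment bounds, it converges locally uniformly to $\mathbb E_{\mathbf w}h_e$ as $q\to\infty$. ∎

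*Proof of Theorem 4.* By Lemma 10, the gain in $R$ from raising $w_e$ by a fixed amount is nonnegative and nondecreasing in every weight. By Lemma 11, the same holds for $F_e=\partial_eR=\mathbb E_{\mathbf w}h_e$. So $R$ is cooperative.

Subtracting $R_i(\mathbf 0)$ from $R_i$ changes both sides of the claimed bound equally. After doing so, Lemma 8 supplies the hypotheses of Lemma 9 with $a_i=0$. Since $\bar F_e\ge0$,

$$\mathbb E\|g\|_2^2=\sum_e\big(\mathbb E[\chi_e^2h_e^2]-2\lambda\bar F_e+\lambda^2\big)\le\frac{M(\sigma^2+\lambda^2)}\delta .$$

Lemma 9 with $G=M(\sigma^2+\lambda^2)$ gives the bound on reward.

For the last claim, note that $J$ is convex in each weight separately. Round the coordinates of $\mathbf w$ independently to $\{0,1\}$, preserving their means. This does not decrease the expectation of $J$, and the result differs from $\mathbf v^*$ with probability at least $\|\mathbf w-\mathbf v^*\|_\infty$. Hence

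$$J(\mathbf w)\le J(\mathbf v^*)-\Delta\|\mathbf w-\mathbf v^*\|_\infty .$$

Combine this with the bound on reward and Jensen's inequality $\|\mathbf m-\mathbf v^*\|_\infty\le\mathbb E_u\|\mathbf w(\mathbf m,u)-\mathbf v^*\|_\infty$. ∎

## A.5 Proof of Theorem 5

(i) Given the weights, the spike count of each neuron in each window is Poisson with mean at most $3$. Since $r_a\le Z_a/L$, we may take $B=3$. By Jensen's inequality, $\mathbb Er_a^4$ is at most the fourth moment of a Poisson variable with mean $3$. By (5) and Cauchy–Schwarz, we may therefore take $\sigma$ to be an absolute constant. Apply Theorem 4 with $\epsilon=\eta/2$ and $\mathrm{OPT}\ge\eta$.

(ii) Choose $a$ uniformly at random. Run the algorithm with every reward replaced by zero. This run is independent of $a$, and can be coupled to agree with the true run until the first positive reward. It thus suffices to show that $\mathbb P(Z_a>(3-\eta)L)\le e^{-cM}$ on each trial of the modified run.

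Condition on the law the algorithm chooses for that trial. For $t>0$, put

$$\psi_t(w)=\exp\big((e^t-1)\,\phi(b+\beta w)\big).$$

This is the moment generating function of the spike count in a window whose synapse has weight $w$. It is convex and increasing in $w$. Independence across neurons, the AM–GM inequality and the bound on total weight give

$$\begin{aligned}\mathbb Ee^{tZ_a}&=\prod_{k=1}^L\frac{\mathbb E\psi_t(w_{k1})+\mathbb E\psi_t(w_{k2})}2\\&\le\Big(\frac1M\sum_e\mathbb E\psi_t(w_e)\Big)^L\le\big(\eta\,\psi_t(0)+(1-\eta)\,\psi_t(1)\big)^L .\end{aligned}$$

By Markov's inequality, the probability in question is at most $\theta(t)^L$, where

$$\theta(t)=e^{-(3-\eta)t}\big(\eta\,\psi_t(0)+(1-\eta)\,\psi_t(1)\big).$$

We have $\theta(0)=1$ and $\theta'(0)=-(3-\eta)+\eta+3(1-\eta)=-\eta$. So $\theta(t)<1$ for some $t>0$ depending only on $\eta$. Put $c=-\frac12\log\theta(t)$. A union bound over trials proves the claim on average over $a$, and hence for some $a$. ∎

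## A.6 Proof of Theorem 6

(i) Given a graph and an integer $\omega$, use one synapse per vertex and one input per edge. The reward is convex, so its maximum is attained at a vertex of $\mathcal C$. Such a vertex is the indicator of a set of at most $\omega$ graph vertices, and its total reward is the number of edges inside that set. The maximum equals $\binom\omega2$ exactly when the graph has a clique of size $\omega$.

(ii) We use the following result of [26]: for some $c_1>0$, it is NP-hard to find an independent set within a factor $1-c_1$ of the largest in graphs of maximum degree $3$. Take such a graph with $q$ vertices. Its independence number $\iota$ is at least $q/4$.

Give each vertex $j$ two synapses $j',j''$ and a rewarded input $\{j',j''\}$. Give each edge $jk$ two punished inputs $\{j',k'\}$ and $\{j'',k''\}$. Then $n_-\le3q\le12\iota$. Switching on both synapses of every vertex in an independent set earns total reward equal to the size of the set.

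Conversely, given any $\mathbf w$, let $p_j=(w_{j'}+w_{j''}-1)_+\le1$ and $P=\{j:p_j>0\}$. An edge $jk$ inside $P$ incurs punishment

$$(w_{j'}+w_{k'}-1)_++(w_{j''}+w_{k''}-1)_+\ge p_j+p_k .$$

The total reward is therefore at most the number of vertices of $P$ with no neighbor in $P$. These vertices form an independent set that can be read off from $\mathbf w$.

So the optimal total reward is $\iota$. Weights within $c_0n_-$ of it yield an independent set of size at least $(1-12c_0)\iota$. Take $c_0=c_1/12$. ∎
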